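# Threshold Structure of Optimal Closed-loop Driver Cues for Energy-limited Race Cars

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives conditions under which the optimal instructions to the driver of an energy-limited race car (drive, coast or brake) can be read from fixed maps of position and speed, whatever the energy left. If energy has a constant price, the cues compare that price with two such maps, and no convexity is needed. Our main result concerns a battery with hard charge limits, as in a hybrid car. Suppose that the track is known, that the recovery limit does not grow with speed, and that the remaining race time is convex in the charge. Then optimal cues are obtained by comparing the charge itself with two maps. With finitely many random scenarios and the same convexity, this remains true for constant-efficiency cars without regeneration. For convex, constant-efficiency models with speed-independent braking and recovery limits, the throttle stays monotone in the charge under uncertainty, whereas the regeneration cue need not. On a discretized known track, one divide-and-conquer computation gives the price maps for all states and $N$ prices at the cost of $O(\log N)$ dynamic programming sweeps.

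## I. Introduction

Battery energy now shapes how races in Formula E and Formula 1 are driven. The driver saves energy by lifting off the throttle and regenerating ahead of corners, on instructions from the car. These instructions are usually computed for a nominal lap. Traffic, mistakes and safety cars soon leave the car at a speed and charge that the plan did not foresee. What is needed is the optimal instruction from every state, in a form simple enough to store and to understand.

Van den Eshof, de Vries and Salazar [1] derived coasting and regeneration cues from Pontryagin's minimum principle for a single energy budget. They observed that a stored costate trajectory loses time when the budget changes, and therefore proposed to solve the problem again by fast shooting. They name disturbances and hybrid power units as the next steps. We address both by determining the form of the optimal feedback.

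*Related Literature.* Convex formulations of energy-limited racing appear in [2], [3]. Costate policies for hybrid cars were derived in [4], and [5], [6] close the loop by adjusting thresholds on a stored costate. Train control has a detailed theory of switching points for a given journey time [7], [8]. Charge limits are treated for a prescribed speed profile in [9], and numerically together with speed in [10]. We know of no theorem that orders the optimal force by the charge when speed is free and the battery can run both empty and full.

Several of our tools come from other fields. Theorem 1 uses the lattice argument of Topkis [11], and its critical price is an index in the sense of Whittle [12]. Convexity is combined with submodularity in [13] for budget constraints, and in [14], after a change of variables, for inventory control. Our algorithm adapts the divide-and-conquer idea of parametric minimum cuts [15] to graphs of driving arcs like those in [16].

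*Statement of Contributions.*

1. For a constant energy price, two price-independent maps give the optimal cues, also for the nonconvex power limit of [1] (Theorem 1).
2. For hard charge limits on a known track, optimal cues are charge thresholds. This requires a recovery limit that does not grow with speed and diminishing returns to charge (Theorem 2). Optimal speed profiles can cross here, so the lattice argument does not apply.
3. On a finite scenario tree with constant efficiencies, the thresholds survive if there is no regeneration and returns are diminishing (Theorem 3). With regeneration, the throttle stays monotone in convex models with speed-independent braking and recovery limits (Theorem 4).
4. On a graph of driving arcs, the price maps can be computed in near-linear time (Theorem 5).

Section III gives exact examples that mark the limits of these results.

## II. Methodology

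We use the distance-domain model of [1] with a fixed racing line. Forces and energies are per unit mass, and $s\in[0,S]$ may cover a lap or a whole race. With $x=v^2/2$ and net tire force $f$,

$$x'=f-\alpha(s)x-\beta(s),\qquad F^-(s,x)\le f\le F^+(s,x),\qquad x_{\min}\le x\le \bar x(s). \tag{1}$$

Producing the force $f$ draws energy $e(s,x,f)$ per unit distance. We assume throughout that:

- $\alpha\ge0$, $F^-\le0\le F^+$ and $0<x_{\min}\le\bar x\le x_{\max}<\infty$;
- $\alpha,\beta,F^\pm,e$ are bounded and measurable in $s$, with $|e|\le\bar e$ for some $\bar e>0$;
- $F^\pm$ and $e$ are continuous in their other arguments for $x\in[x_{\min},x_{\max}]$;
- $e$ is convex and nondecreasing in $f$.

The Appendix puts electric and hybrid cars in this form.

A *plan* from $(s,x)$ is a Lipschitz solution $y$ of (1) on $[s,S]$ with $y(s)=x$. Its force is $f_y$, and its time and consumption are

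$$T_y(r,t)=\int_r^t(2y)^{-1/2},\qquad U_y(r,t)=\int_r^t e(\cdot,y,f_y). \tag{2}$$

The battery has capacity $C\le\infty$, and energy that does not fit is discarded. Starting from charge $b\le C$, the charge at $t$ is

$$\begin{aligned}B_y(t;b)&=\min\Big\{b-U_y(s,t),\ \min_{s\le r\le t}\big(C-U_y(r,t)\big)\Big\}\\ &=\min\{b,\Theta_y(t)\}-U_y(s,t),\end{aligned} \tag{3}$$

where $\Theta_y(t)=C+\min_{s\le r\le t}U_y(s,r)$. The charge is $\bar e$-Lipschitz in $t$. The plan is *admissible* if $B_y(t;b)\ge\underline B(t)$ for all $t$, where $\underline B$ is a given floor.

To model disturbances, we let the data depend on one of finitely many scenarios of positive probability, with information revealed at finitely many fixed positions. Data and plans agree in scenarios that cannot yet be distinguished, and the constraints hold in every scenario. A state includes the information revealed up to and at its position, which we omit from the notation. A *known track* has a single scenario.

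**Problem 1 (Hard charge limits).** Minimize $\mathbb E\,T_y(s,S)$ over admissible plans from $(s,x,b)$. Denote the value by $V(s,x,b)$, with $V=\infty$ if there is no such plan.

**Problem 2 (Priced energy).** For $\lambda>0$, minimize $\mathbb E[T_y(s,S)+\lambda U_y(s,S)]$ over plans from $(s,x)$. Call the minimizers $\lambda$-optimal.

The budget problem of [1] is Problem 1 on a known track with $C=\infty$, $\underline B(S)=0$ and $\underline B=-\infty$ elsewhere. The price $\lambda$ corresponds to its battery costate.

All plans share a Lipschitz constant $M$. The integral of a normal integrand that is bounded below and convex in the derivative is lower semicontinuous under uniform convergence of such functions [17]. Apply this to $e$, extended by $+\infty$ outside the force limits. Uniform limits of plans are then plans, and by (3), limits of admissible plans are admissible. Hence each problem, if feasible, has a nonempty compact set of minimizers. Tails of optimal plans are optimal, and $V$ is nonincreasing in $b$.

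The *initial force* of a plan $y$ from $(s,x)$, $s<S$, is

$$\alpha(s)x+\beta(s)+\limsup_{h\downarrow0}\frac{y(s+h)-x}{h}.$$

For almost every $t$, the initial force of the tail from $t$ equals $f_y(t)$. Initial forces therefore describe the optimal feedback. We say that the plan *drives*, *coasts* or *brakes* if its initial force is positive, zero or negative.

### A. Price Thresholds

**Theorem 1.** *On any scenario tree, let $y$ be $\lambda$-optimal and $z$ be $\lambda'$-optimal from $(s,x)$, with $\lambda<\lambda'$. Then $y\ge z$ everywhere. Consequently, there are maps $\Lambda^+\le\Lambda^-$ with values in $[0,\infty]$, independent of $\lambda$, such that every $\lambda$-optimal plan from $(s,x)$*

$$\begin{cases}\text{drives}&\text{if }\lambda<\Lambda^+(s,x),\\ \text{coasts}&\text{if }\Lambda^+(s,x)<\lambda<\Lambda^-(s,x),\\ \text{brakes}&\text{if }\lambda>\Lambda^-(s,x).\end{cases} \tag{4}$$

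*Proof.* Since $y'=z'$ almost everywhere on $\{y=z\}$, the pointwise maximum $y\vee z$ and minimum $y\wedge z$ are plans. Write $T$ and $U$ for expected totals, and put

$$\gamma=T_y-T_{y\vee z}=T_{y\wedge z}-T_z\ge0,\qquad u=U_{y\vee z}-U_y=U_z-U_{y\wedge z}.$$

Optimality of $y$ and $z$ gives $\gamma/\lambda\le u\le\gamma/\lambda'$. Thus $\gamma=0$, and $y\ge z$ by continuity.

For a half-line $H$ that is unbounded above, let $\Lambda_H(s,x)$ be the supremum of the prices at which some optimal plan has initial force in $H$, with $\sup\emptyset=0$. Above $\Lambda_H$, no optimal plan has this property. Below it, all do, by the ordering just proved. Take $H=(0,\infty)$ for $\Lambda^+$ and $H=[0,\infty)$ for $\Lambda^-$. ∎

Other half-lines give a map for every pedal position. As in the costate policy of [1], the rule leaves the force undetermined at equality, for example on speed-hold arcs.

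On a known track, a $\lambda$-optimal plan solves the budget problem exactly when the budget equals its consumption. Without convexity, some budgets may be skipped. The resulting loss does not add up over the track.

**Corollary 1.** *In the budget problem, let $b$ lie between the consumptions of two plans that are optimal at positive prices. Then for some $\lambda$ there are $\lambda$-optimal plans $z\le p\le y$ with $U_p\le b$ such that either $T_p=V(s,x,b)$, or $T_p-V(s,x,b)$ is less than the time that $y$ gains over $z$ on one component of $\{y>z\}$.*

*Proof.* The optimal priced cost $J(\lambda)$ is continuous, and $U=(J-T)/\lambda$ on optimal plans. By compactness, the prices with an optimal plan consuming at least $b$ form a closed subset of $(0,\infty)$. So do the prices with one consuming at most $b$. These two nonempty sets cover $(0,\infty)$, so they share a price $\lambda$. The maximum $y$ and minimum $z$ of the two corresponding plans are $\lambda$-optimal, and $U_z\le b\le U_y$.

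For $r\in\{y=z\}\cup\{S\}$, the plan $p_r$ that follows $y$ until $r$ and $z$ afterwards is $\lambda$-optimal. Take the largest such $r$ with $U_{p_r}\le b$, and set $p=p_r$. Since $V\ge J(\lambda)-\lambda b$, we have $T_p-V\le\lambda(b-U_p)$. If $U_p<b$, then $r$ is the left end of a component of $\{y>z\}$, whose right end $r'$ has $U_{p_{r'}}>b$. Hence

$$T_p-V<\lambda(U_{p_{r'}}-U_p)=T_z(r,r')-T_y(r,r').\qquad ∎$$

### B. Charge Thresholds

When the battery runs empty or full, its costate jumps and no single price describes the plan. We use two hypotheses.

**(R) Recovery does not grow with speed.** The function $x\mapsto e(s,x,F^-(s,x))$ is nondecreasing.

**(D) Diminishing returns.** The function $b\mapsto V(s,x,b)$ is convex for every $(s,x)$.

Hypothesis (R) holds for a power-limited motor whose regenerative force is capped by the static grip. Hypothesis (D) holds in convex models, where the optimal plan is also unique. The Appendix verifies both statements.

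**Theorem 2.** *On a known track, assume (R) and (D). Let $a<b\le C$, and let $y$ be optimal from $(s,x,a)$. Then some optimal plan from $(s,x,b)$ is at least $y$ on $[s,s+\delta]\cap[s,S]$, where $\delta=(b-a)/(2\bar e)$.*

*Consequently, there are extended-real maps $B^-\le B^+$ such that, from every feasible state $(s,x,b)$, some optimal plan*

$$\begin{cases}\text{drives}&\text{if }b>B^+(s,x),\\ \text{coasts}&\text{if }B^-(s,x)<b<B^+(s,x),\\ \text{brakes}&\text{if }b<B^-(s,x).\end{cases} \tag{5}$$

*If optimal plans are unique, every optimal plan obeys (5) almost everywhere.*

There is no restriction on the number of corners, singular arcs or contacts with the charge limits.

We call the car with charge $a$ the *poorer* car and the other the *richer* car. The proof shows that whenever the poorer car pulls ahead in speed, the two can trade speed profiles at no cost. The first step excludes the possibility that the faster car has, at some point, consumed less.

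**Lemma 1.** *On a known track, assume (R). Let $y$ be admissible from $(\sigma,x,a)$ and $z$ be optimal from $(\sigma,x,b)$, with $a\le b$. If $y\ge z$ on $[\sigma,\tau]$, then*

$$U_y(\sigma,t)\ge U_z(\sigma,t)\qquad\text{for all }t\in[\sigma,\tau]. \tag{6}$$

*Proof.* Suppose that $U_y(\sigma,\cdot)-U_z(\sigma,\cdot)$ has a negative minimum over $[\sigma,\tau]$, attained at $\xi$. Then $U_y(r,\xi)\le U_z(r,\xi)$ for all $r\in[\sigma,\xi]$, with strict inequality at $r=\sigma$.

We construct a profile that follows $y$ and then brakes as hard as possible to reach $z(\xi)$. Solve backwards

$$w'=F^-(t,\tilde w)-\alpha\tilde w-\beta,\qquad w(\xi)=z(\xi),$$

where $\tilde w$ is the projection of $w$ onto $[z(t),x_{\max}]$. A solution on $[\sigma,\xi]$ exists by Carathéodory's theorem. Where $w<z$, we have $w'\le z'$, so a positive value of $z-w$ would persist until $\xi$. Hence $w\ge z$.

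Let $\zeta$ be the last point of $[\sigma,\xi]$ at which $w\ge y$. It exists because $w(\sigma)\ge z(\sigma)=y(\sigma)$. Moreover $w(\zeta)=y(\zeta)$, because $w(\xi)\le y(\xi)$. Redefine $w=y$ on $[\sigma,\zeta]$. Now $z\le w\le y$, and $w$ satisfies (1). On $(\zeta,\xi)$, hypothesis (R) gives

$$e(t,w,F^-(t,w))\le e(t,y,F^-(t,y))\le e(t,y,f_y).$$

Thus $w$ consumes no more than $y$ on any subinterval of $[\sigma,\xi]$. By (3), $B_w(t;b)\ge B_y(t;a)\ge\underline B(t)$ there, and $B_w(\xi;b)\ge B_z(\xi;b)$. Following $w$ until $\xi$ and $z$ afterwards is therefore admissible from $(\sigma,x,b)$.

Finally, $U_w(\sigma,\xi)<U_z(\sigma,\xi)$ shows that $w\ne z$. Since $w\ge z$, the new plan is strictly faster than $z$, a contradiction. ∎

We state the exchange step for scenario trees, so that it can be used again. An *excursion* of $y$ above $z$ starts at a position $\sigma$, with given information, if $y(\sigma)=z(\sigma)$ and $y>z$ immediately afterwards. In each scenario consistent with that information, it ends at the next meeting point $\tau$, or at $\tau=S$ if there is none.

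**Lemma 2.** *Assume (D). Let $y$ and $z$ be optimal from $(\sigma,x,a)$ and $(\sigma,x,b)$, with $a\le b$. Suppose that an excursion of $y$ above $z$ starts at $\sigma$ and satisfies (6) in every scenario. Then some optimal plan from $(\sigma,x,b)$ follows $y$ until $\tau$.*

*Proof.* Let the cars trade speed profiles on $[\sigma,\tau]$, and fix a scenario. Clearly $B_y(t;b)\ge B_y(t;a)$. We also have

$$B_z(t;a)\ge\min\{B_y(t;a),B_z(t;b)\}. \tag{7}$$

Indeed, if $\Theta_z(t)\le a$, then $B_z(t;a)=B_z(t;b)$. Otherwise $B_z(t;a)=a-U_z(\sigma,t)\ge B_y(t;a)$ by (6). So both cars respect the floor.

Next, (6) gives $\Theta_y\ge\Theta_z$. Since $\min\{b,\Theta\}-\min\{a,\Theta\}$ is nondecreasing in $\Theta$,

$$B_z(\tau;a)+B_y(\tau;b)\ge B_y(\tau;a)+B_z(\tau;b). \tag{8}$$

Let $m\le m'$ be the two charges on the right. The two on the left are each at least $m$, and their sum is at least $m+m'$. Lower them, keeping both at least $m$, until their sum equals $m+m'$. They then lie in $[m,m']$. Hence, for every convex nonincreasing function $\varphi$,

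$$\varphi(B_z(\tau;a))+\varphi(B_y(\tau;b))\le\varphi(m)+\varphi(m').$$

Apply this to $\varphi=V(\tau,y(\tau),\cdot)=V(\tau,z(\tau),\cdot)$. These functions agree because either the speeds agree or $\tau=S$.

The sum of the two travel times on $[\sigma,\tau]$ is unchanged by the trade. After continuing optimally from $\tau$ and taking expectations, the two new plans have total cost at most $V(\sigma,x,a)+V(\sigma,x,b)$. Each is therefore optimal. ∎

*Proof of Theorem 2.* Take an optimal plan $z$ from $(s,x,b)$ and fix $\varepsilon>0$. Call an excursion of $y$ above $z$ *large* if, in some scenario, $y-z$ reaches $\varepsilon$ within it at a position no later than $s+\delta$. Its length in that scenario is at least $\varepsilon/(2M)$, so there are finitely many large excursions.

Choose one with the earliest start $\sigma$. Since $\sigma\le s+\delta$ and charges are $\bar e$-Lipschitz, the richer car still has at least as much charge as the poorer car at $\sigma$. By Lemmas 1 and 2, we can replace the tail of $z$ by an optimal tail that follows $y$ throughout this excursion.

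Repeat this operation. Later replacements do not start earlier, so in each scenario the replaced excursions are disjoint. Each has length at least $\varepsilon/(2M)$ in some scenario, so the process stops. It yields an optimal plan that exceeds $y-\varepsilon$ up to $s+\delta$. Compactness gives the first claim as $\varepsilon\to0$.

For a half-line $H$ that is unbounded above, consider the charges from which some optimal plan has initial force in $H$. By the first claim, they form an upper set. Its infimum defines $B^+$ when $H=(0,\infty)$ and $B^-$ when $H=[0,\infty)$, which proves (5). The last assertion follows because tails of optimal plans are optimal. ∎

### C. Disturbances

The profile constructed in Lemma 1 uses knowledge of the track ahead, so uncertainty calls for other arguments. We first treat cars without regeneration, such as fuel-limited cars.

**Theorem 3.** *On any scenario tree, assume (D) and $e=e_0(s)+\max\{f,0\}/\eta$ with a constant $\eta>0$. Then all conclusions of Theorem 2 hold.*

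*Proof.* It suffices to prove (6) on every excursion of $y$ above the optimal plan $z$. We claim that $f_z\ge0$ almost everywhere on it.

Let $A(t)=\int_0^t\alpha$. For any profile $w$, put $\hat w(t)=\exp(A(t))w(t)+\int_0^t\exp(A)\beta$, so that $\hat w'=\exp(A)f_w$. If the claim fails, there is a point $r$ inside the excursion at which $\hat z'(r)<0$ and no information is revealed. In all scenarios consistent with the information at $r$, define

$$\hat w(t)=\min\Big\{\hat z(r),\ \min_{[r,t]}\hat y\Big\},\qquad t\ge r.$$

Then $w>z$ immediately after $r$. Follow $w$ until it next meets $z$, if ever, and follow $z$ afterwards.

This modification uses no future information, and $z\le w\le y$ while it lasts. Almost everywhere, either $f_w=0$, or $w=y$ and $f_w=f_y\le0$. The modified part thus satisfies (1) and draws only $e_0$. The new plan is admissible and strictly faster than $z$, which proves the claim.

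It follows that

$$\eta\big(U_y(\sigma,t)-U_z(\sigma,t)\big)\ge\int_\sigma^t(f_y-f_z)=y(t)-z(t)+\int_\sigma^t\alpha(y-z)\ge0.\qquad ∎$$

With regeneration, the two cues behave differently. The next theorem shows that more charge never calls for less throttle in the models it covers. Section III-C shows that it can call for more regeneration in the same models.

**Theorem 4.** *On any scenario tree, let $F^-$ be independent of $x$, and let $F^+$ be concave and uniformly Lipschitz in $x$. Let*

$$e=e_0(s)+\max\{f/\eta^+,\ \eta^-f,\ -\eta^-R(s)\},$$

*with constants $0<\eta^\pm\le1$ and a recovery limit $0\le R\le-F^-$. Let $y$ and $z$ be optimal from $(s,x,a)$ and $(s,x,b)$, with $a<b$. If their forces have essential right limits $f_a$ and $f_b$ at $s$, then*

$$\max\{f_a,0\}\le\max\{f_b,0\}.$$

*Proof.* **Step 1: separate the controls.** Write $f=u-r-k$, with throttle $u\in[0,F^+]$, regeneration $r\in[0,R]$ and friction braking $k\in[0,-F^--R]$. With a bounded discard rate $n\ge0$, impose

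$$B'=-e_0-u/\eta^++\eta^-r-n,\qquad \underline B\le B\le C.$$

Every admissible plan has such a representation. Conversely, any such controls satisfy $e\le-B'$, so their speed profile is admissible. This formulation is convex, so $V$ is jointly convex in speed and charge.

Use the state $(x,W)$, where $W=x+\eta^+B$. Its dynamics are

$$x'=-\alpha x-\beta+u-\sum_c p_c\,c,\qquad W'=-\alpha x-\beta-\eta^+e_0-\sum_c q_c\,c.$$

The sums run over the three *loss controls* $c=r,k,n$. Their coefficients $(p_c,q_c)$ are $(1,1-\eta^+\eta^-)$, $(1,1)$ and $(0,\eta^+)$, all nonnegative.

**Step 2: a rectangle inequality.** Let $P$ and $Q$ be feasible states at the same position and with the same information. Suppose that

$$X=x_P-x_Q\ge0,\qquad \Omega=W_Q-W_P\ge0.$$

We claim that, for $D=(-\chi,\omega)$ with $0\le\chi\le X$ and $0\le\omega\le\Omega$,

$$V(P+D)+V(Q-D)\le V(P)+V(Q). \tag{9}$$

If $X=0$ or $\Omega=0$, the new states lie symmetrically on the segment $PQ$, and (9) follows from convexity.

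Otherwise let $P$ and $Q$ evolve optimally. For each of the four controls $c$, put $\Delta_c=c_Q-c_P$. While $X,\Omega>0$, give the two new cars the controls $c_P+\theta_c\Delta_c$ and $c_Q-\theta_c\Delta_c$, where

$$\theta_c=\begin{cases}\omega/\Omega&\text{if $c$ is a loss control and }\Delta_c>0,\\ \chi/X&\text{otherwise.}\end{cases}$$

The dynamics are affine, so the new states keep the form $P+D$ and $Q-D$, with

$$\chi'=-\alpha\chi-\theta_u\Delta_u+\sum_c p_c\theta_c\Delta_c,\qquad \omega'=\alpha\chi-\sum_c q_c\theta_c\Delta_c. \tag{10}$$

This is a homogeneous linear system in $(\chi,\omega)$. By the choice of $\theta_c$, its off-diagonal coefficients are nonnegative, so it preserves the nonnegative quadrant. The pair $(X,\Omega)$ also solves (10), with every $\theta_c=1$. Hence so does $(X-\chi,\Omega-\omega)$. Therefore $0\le\chi\le X$ and $0\le\omega\le\Omega$ persist, and every $\theta_c$ lies in $[0,1]$.

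The new loss controls satisfy their speed-independent bounds. The new throttles are feasible by concavity of $F^+$, since throttle and speed are interpolated with the same weight. The new speeds and the new charges $(W-x)/\eta^+$ lie between the old ones. By convexity of $(2x)^{-1/2}$, the sum of the running times does not increase.

The construction uses no future information. Stop it when $X$ or $\Omega$ first vanishes, or at $S$. The controls are bounded, so the states extend continuously to that point. There (9) holds, by convexity or trivially. Taking expectations proves the claim.

**Step 3: compare the throttles.** Suppose that $f_a>\max\{f_b,0\}$. Let $P$ follow $y$ and $Q$ follow $z$, with throttles equal to the positive parts of their forces. For some $\varepsilon>0$ and all small $h>0$, we have $u_P=f_y\ge u_Q+2\varepsilon$ almost everywhere on $[s,s+h]$.

On this interval, lower $u_P$ by $\varepsilon$ and raise $u_Q$ by $\varepsilon$, leaving the loss controls unchanged. The displacement starts at zero and satisfies $\chi'=-\alpha\chi+\varepsilon$ and $\omega'=\alpha\chi$. Meanwhile $X'\ge-\alpha X+2\varepsilon$ and $\Omega(s)=\eta^+(b-a)>0$. For small $h$, therefore, $0<\chi<X$ and $0\le\omega\le\Omega$ on $(s,s+h]$, and the state constraints hold.

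Both new throttles lie in $[0,u_P-\varepsilon]$, and both new speed profiles are within $O(h)$ of $y$. The Lipschitz condition makes these throttles feasible for small $h$. Strict convexity makes the sum of the travel times on $[s,s+h]$ strictly smaller. By (9), the sum of the remaining optimal times does not increase. This contradicts the optimality of $y$ and $z$. ∎

### D. Solution Algorithm

When Theorem 2 or 3 applies and optimal plans are unique, each charge threshold can be found offline by bisection on $b$, using a solver for Problem 1. The price maps admit a faster method that treats all states together.

On a known track, take a finite directed graph with edge set $E$ in the $(s,x)$-plane. Its edges are solution arcs of (1), labeled with their time and consumption. They may, for example, be pieces of full-throttle, coasting, regeneration and braking curves. We require that edges meet only at common end nodes, and that every node before $S$ has an outgoing edge.

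Number the outgoing edges of each node from slowest to fastest. Fix prices $0<\lambda_0<\dots<\lambda_N$, with $N\ge2$. Let $\pi_i(\nu)$ be the highest-numbered edge that starts a $\lambda_i$-optimal path from node $\nu$ to the finish. One backward dynamic programming *sweep* computes $\pi_i$ in time linear in the number of edges.

**Algorithm 1.** Merge the finish nodes into one sink, sweep at $\lambda_0$ and $\lambda_N$, and call Split on the whole graph with $(i,j)=(0,N)$. The procedure Split$(i,j)$ works on a copy of its input:

1. At each node, delete the edges numbered outside $[\pi_j,\pi_i]$.
2. Eliminate every node left with one outgoing edge, redirecting its incoming edges and adding up the labels. Stop if only the sink remains.
3. If $j=i+1$, record the change from $\pi_i$ to $\pi_j$ at each remaining node, and stop.
4. Sweep the reduced graph at $\lambda_m$, where $m=\lfloor(i+j)/2\rfloor$. Call Split$(i,m)$ and Split$(m,j)$ on it.

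**Theorem 5.** *Algorithm 1 determines $\pi_i(\nu)$ for all nodes and prices, represented by its change points, in $O(|E|\log N)$ arithmetic operations. Following these edges gives an optimal path in the graph from every node.*

*Proof.* Paths cross only at nodes, so the paths from a given node are closed under pointwise maximum and minimum. The proof of Theorem 1 then shows that $\pi_i(\nu)$ is nonincreasing in $i$. Steps 1 and 2 therefore preserve the optimal values and selected edges at the remaining nodes for every price index in $[i,j]$. The choice at an eliminated node is constant on this range. This proves correctness, and Bellman's principle gives optimality of the resulting paths.

Step 2 takes one backward pass, so each call costs time linear in the size of its input. A node that survives the reduction has

$$\pi_i-\pi_j+1\le2(\pi_i-\pi_j)$$

outgoing edges. These differences telescope over the calls at a given depth. The reduced graphs at that depth thus have at most $2|E|$ edges in total, and each is passed to at most two calls. There are $O(\log N)$ depths. ∎

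The policy for all states and prices thus costs the same order of work as bisection with full sweeps spends on a single budget.

## III. Results

We now examine the limits of the theorems through dimensionless examples. All of them are convex and satisfy (R) and (D). There is no drag unless stated.

### A. Comparison to a Stored Costate

A controller that compares a stored function of position with one budget-dependent threshold produces braking zones that are nested as the budget varies. Optimal braking zones need not be nested, so no choice of stored function makes such a controller exact in general.

Take $F^\pm=\pm2$ and $e=\max\{f,\tfrac45f,-\tfrac45\}$. Consider a straight between two corners at which the speed is fixed at the minimum value $v=1/4$. With an ample budget, braking starts at the midpoint.

At price $\lambda=5/4$, consider the plan $y$ that accelerates fully to $v_c$, coasts a distance $v_c^3/4$, regenerates with $f=-1$ down to $v_b$, and then brakes fully. Choose $1/v_b-1/v_c=1$, and give the straight the resulting length.

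Let $q'=-v^{-3}$, with $q=5/4$ at the lift point. Then $q=1$ where regeneration starts and $q=0$ where full braking starts. Hence $f_y$ minimizes $\lambda e(f)-qf$ at every point. For any other plan $w$, convexity and integration by parts give

$$T_w-T_y\ge\int q'(w-y)=-\int q\,(f_w-f_y),$$

so $y$ is $\lambda$-optimal. Adding up the phase lengths shows that braking starts a distance

$$(v_c^3-v_c^2+v_b^2)/8$$

after the midpoint. This equals $-1/576$ for $(v_c,v_b)=(1/2,1/3)$ and $1/32$ for $(v_c,v_b)=(1,1/2)$.

On a lap made of these two straights, tightening the budget enlarges one braking zone and shrinks the other. The zones are not nested. By Theorem 1, adding speed as a second argument removes the obstruction.

### B. Crossing Speed Profiles

In the remaining examples, $x_{\min}=1$, $x_{\max}=5$, $\underline B=0$ and $C=4$. Sections have unit length unless stated. A *drive* section has $0\le f\le F^+$ and $e=f$. A *coast* has $f=e=0$. A *corner* has $-3\le f\le0$ and $e=0$, and requires $x=1$ at its end.

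Start at $x=1$ with charge $0$ or $1$ on the following track:

1. a drive section with $F^+=1$;
2. a charging section with $f=0$ and $e=-3$;
3. a drive section with $F^+=x\ln2$, followed by a coast of length $L^2$;
4. a corner, a drive section with $F^+=4$, and a coast of length $L$.

The poorer car cannot accelerate in the first section. It enters the first coast with $x\le2$, keeps at least two units of charge, and enters the last coast with $x\ge3$.

As $L\to\infty$, the first coast dominates the time, so the richer car enters it with $x\to4$. Its remaining charge tends to $1$, and it enters the last coast with $x\to2$.

For large $L$, the car that starts with more charge is therefore slower at the end. The ordering in Theorem 2 cannot be extended to the whole race.

### C. Cues That Fail Under Uncertainty

Start at $x=2$ with charge $b=1$ or $b=2$. The track begins with a drive section with $F^+=p$ and a coast of length $L$. Next comes a recovery section with $-R(x)\le f\le0$, $e=f/2$ and $\bar x=2+p$. We specify $p\le1/100$ and $R\le1$ below. A fair coin is then revealed:

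- **Heads:** a climb, which is a drive section with $\beta=2$ and $F^+=3$, followed by a safety car that holds $x=1$ for a distance $L+1$ at no energy cost.
- **Tails:** a corner, a drive section with $F^+=3$, and a coast of length $L$.

Suppose that a car spends $u\in[0,p]$ in the first section and gives up kinetic energy $r\in[0,1]$ in the recovery section. The climb is feasible exactly when $x+B=2+b-r/2\ge3$ at the toss. The poorer car must therefore take $r=0$, while the climb does not restrict the richer car.

The best expected time for given $(u,r)$ is $L\,J_b(u,r)+L/(2\sqrt2)+O(1)$, uniformly in $(u,r)$, where

$$J_b(u,r)=(4+2u)^{-1/2}+\tfrac12(2+2b-2u+r)^{-1/2}.$$

For given $(u,r)$, it is optimal to accelerate as early and to regenerate as late as possible.

*The regeneration cue.* Take $p=0$ and $R=1$, so that Theorem 4 applies. Since $J_2(0,r)$ is strictly decreasing in $r$, the richer car has $r>0$ for large $L$. Where it begins to regenerate, the poorer car coasts at the same position and speed. Thus (5) fails, and Theorem 4 cannot be extended to the regeneration cue.

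*The lift cue.* Take $p=1/100$ and $R(x)=\min\{1,(2+p-x)/p\}$, extended by zero above $\bar x$. The function $J_1(u,0)$ is strictly decreasing on $[0,p]$, so the poorer car has $u\to p$ as $L\to\infty$.

For the richer car, Grönwall's inequality gives $r\le(p-u)\exp(1/p)$, so $u\to p$ would force $r\to0$. But $(u,r)=(0,1)$ is feasible, and

$$J_2(0,1)<0.69<0.70<J_2(p,0).$$

The richer car's $u$ therefore stays bounded away from $p$. For large $L$, it lifts while the poorer car, at the same position and speed, remains at full throttle. The assumption on the recovery limit in Theorem 4 cannot be replaced by (R).

## IV. Conclusion

For a constant energy price, the optimal cues are given by two maps of position and speed. Under (R) and (D), the same holds on a known track for a battery with hard limits, with the measured charge taking the place of the price. No costate then has to be estimated on board, and a disturbance to speed or charge does not invalidate the maps. Under uncertainty, the structure survives for the cars of Theorem 3 and for the throttle in Theorem 4, but not in general.

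We have not proved (D) for an exact constant-power limit, where it remains a hypothesis. The model has one energy store, so a simultaneous fuel budget or per-lap recovery cap is not covered. The disturbances do not react to the car's behavior. The resolution that the maps need on a real circuit remains to be tested.

## Appendix: Vehicle Models and Hypotheses

The drag in [1] is affine in $x$, and its friction ellipse is

$$G(s,x)=\mu_x\sqrt{(g+c_zx)^2-(2\kappa(s)x/\mu_y)^2}.$$

Here $g$ is gravity, $c_z\ge0$ describes downforce, $\kappa$ is the curvature, and $\mu_x,\mu_y$ are grip coefficients. Let $\bar x$ be the smaller of $x_{\max}$ and the positive zero of $G$, if there is one. Extend $G$ by zero beyond that zero. Before it, $G$ is a multiple of the geometric mean of two nonnegative affine functions, and hence is concave.

Consider a motor of power $P_m$ and a fuel-flow-limited engine of power $P_e\ge0$. Let the recovery limit be $R=\min\{R_0,P_r/v\}$. Then

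$$F^-=-G,\qquad F^+=\min\{G,(P_m+P_e)/v\},\qquad e=e_0+\psi\big(\max\{f-P_e/v,-R\}\big),$$

where $\psi$ is convex and nondecreasing. This includes charging from the engine. The electric car of [1] has $P_e=0$, $R_0=\infty$ and $\psi(u)=\max\{u/\eta^+,\eta^-u\}$. The standing assumptions hold in all these cases, so Theorems 1 and 5 and Corollary 1 apply.

*Hypothesis (R).* Suppose that $R_0\le\mu_xg=G(s,0)$. Then $\min\{G,R_0\}$ is nonincreasing in $x$, because it is concave until it vanishes and is maximal at $x=0$. At $f=-G$, the recovery force is

$$\min\big\{\min\{G,R_0\}+P_e/v,\ R_0,\ P_r/v\big\},$$

which is nonincreasing in $x$. Thus (R) holds. No torque cap $R_0$ is needed if $P_r/v\le\mu_xg$ throughout the speed range, or if $c_z=0$.

*Hypothesis (D).* Call a model *convex* if, on its feasible range, $F^+$ is concave in $x$, $F^-$ is convex in $x$, and $e$ is jointly convex in $(x,f)$. Then the plans form a convex set, the charge (3) is jointly concave in $(y,b)$, and the time is strictly convex in $y$. Hence (D) holds and optimal plans are unique, on any scenario tree.

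The model above is convex if its power curves $P/v$ are replaced by nonnegative, nonincreasing affine functions of $x$. The verification of (R) is unchanged. With the exact power curves, (D) holds whenever a relaxation that is jointly convex in its variables and in $b$, such as one of the type used in [2], is exact from every state.
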